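# Covering Substationary Sets by Multilevel Subdivision without Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subdivision algorithm of Dellnitz, Schütze, and Hestermeyer encloses the set $\mathcal S$ of substationary points of a problem with $k$ objectives and $n$ variables. Its convergence theorem asserts that the coverings tend to $\mathcal S$ if this set is bounded and connected. We show that connectedness is not sufficient, and that it is not needed once the stepsizes are chosen suitably. With two explicit, discontinuous Armijo rules, the algorithm converges to the substationary points in any compact domain, for all continuously differentiable objectives. We then consider one constant stepsize per level, the stepsizes being dense in a small interval $[0,\bar h]$. For generic smooth objectives with $n\ge\max(k,2k-3)$, on a compact neighborhood of $\mathcal S$, this version converges to $\mathcal S$ if and only if there is no strict local Pareto maximum.

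**Key Words.** Multiobjective optimization, subdivision algorithms, substationary points, stepsize rules, transversality.

## 1. Introduction

When several objectives $f_1,\dots,f_k:\mathbb R^n\to\mathbb R$ are minimized together, the optimal compromises usually form a continuum. They lie in the set $\mathcal S$ of substationary points, at which a convex combination of the gradients vanishes. For nonconvex objectives, $\mathcal S$ may have many components, and their number is rarely known in advance.

Dellnitz, Schütze, and Hestermeyer (Ref. 1) proposed to compute $\mathcal S$ with the subdivision techniques of Refs. 2–3. A collection of boxes is refined repeatedly, and a box survives only if a descent step starting in the collection ends in it. Their main result (Ref. 1, Corollary 3.2) states that the coverings converge to $\mathcal S$ in the Hausdorff distance if $\mathcal S$ is bounded and connected. They also give a disconnected example in which the gap between two components is never removed.

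The method has been extended to inexact gradients (Refs. 4–5) and to nonsmooth objectives (Ref. 6). The convergence results in Ref. 4 retain the connectedness hypothesis, and Ref. 6 computes a superset of the Pareto set. Rieger (Ref. 7) proves the convergence of implementable subdivision schemes, but their limit is the relative global attractor, which may be larger than $\mathcal S$. Disconnected solution sets can be treated by other means, such as minimizing or bounding the optimality residual on each box (cf. Ref. 8) or branch and bound (Ref. 9). For the descent-based selection step, we know of no convergence theorem for nonconvex problems that dispenses with connectedness.

In this article, we keep the selection step and the steepest descent direction of Ref. 1 and vary only the stepsizes. We obtain three results.

(i) Corollary 3.2 of Ref. 1 is false as stated. We give two analytic objectives for which $\mathcal S$ is an arc, while every continuous descent scheme retains an open set.

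(ii) Two Armijo rules, used alternately, give convergence for all $C^1$ objectives, all $n$ and $k$, and every compact domain. The rules are discontinuous, which (i) shows to be unavoidable. If a Lipschitz constant of the gradients is known, one test point per box suffices with a slightly relaxed selection step, and $n+1$ rules make the optimality residual linear in the box diameter.

(iii) Suppose that each level uses a constant stepsize and that these stepsizes are dense in a small interval $[0,\bar h]$. Let $k\le n$, let the objectives be smooth and generic, and assume a rank condition which is automatic for $n\ge 2k-3$. Then, on a compact neighborhood of $\mathcal S$, the coverings converge to $\mathcal S$ exactly when there is no strict local Pareto maximum.

By (iii), the descent orbits that leave saddle-type points, which a single map retains, are generically removed by varying the stepsize alone. The use of several stepsizes to shrink an attractor goes back to Ref. 3, where it is applied to the Newton method.

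Section 2 collects the background. Sections 3, 4, and 5 prove (i), (ii), and (iii), respectively.

## 2. Theoretical Background

### 2.1. Substationary Points

Let $F=(f_1,\dots,f_k)$ be of class $C^1$. Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm.

**Descent Direction.** Following Refs. 10–11, let
$$q(x)=\sum_{i=1}^k\alpha_i\nabla f_i(x),\qquad \alpha_i\ge0,\quad\sum_{i=1}^k\alpha_i=1,$$
be the point of least norm in the convex hull of the gradients. The set of substationary points is $\mathcal S=q^{-1}(0)$. The optimality conditions for $\alpha$ read
$$\langle\nabla f_i(x),q(x)\rangle\ge|q(x)|^2,\quad\text{with equality if }\alpha_i>0. \tag{1}$$

The map $q$ is continuous (Ref. 10), but it need not be locally Lipschitz (Ref. 12). If the gradients have Lipschitz constant $L$, then so does $|q|$, being a minimum of $L$-Lipschitz functions.

**Definition 2.1.** A point $z$ is a *strict local Pareto maximum* if it has a neighborhood containing no $x\ne z$ with $F(x)\ge F(z)$.

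By (1), such a point belongs to $\mathcal S$.

**Steplength.** Throughout, $Q$ is a compact set which meets $\mathcal S$. We put
$$P_h(x)=x-hq(x).$$
A number $\bar h>0$ is *admissible* if the Armijo condition
$$f_i(P_h(x))\le f_i(x)-\tfrac h2|q(x)|^2,\qquad i=1,\dots,k, \tag{2}$$
holds for all $x\in Q$ and $h\in[0,\bar h]$. For $L$-Lipschitz gradients, $1/L$ is admissible. For $F\in C^2$, every sufficiently small $\bar h$ is admissible.

### 2.2. Subdivision Algorithm

Let $g_1,g_2,\dots:Q\to\mathbb R^n$ be maps. Let $\mathcal B_0$ be a finite collection of compact sets, called boxes, with union $Q_0=Q$. Level $j$ consists of two steps.

(i) *Subdivision.* Choose a finite collection $\hat{\mathcal B}_j$ of boxes with union $Q_{j-1}$ and diameters at most $\delta_j$.

(ii) *Selection.* Let $\mathcal B_j=\{B\in\hat{\mathcal B}_j: B\cap g_j(Q_{j-1})\neq\emptyset\}$, and let $Q_j$ be the union of these boxes.

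Here, $\delta_j$ decreases to zero. The compact sets $Q_j$ are nested, so they converge in the Hausdorff distance $d_H$ to $Q_\infty=\bigcap_jQ_j$, provided that this set is nonempty. The next lemma is a version of the standard argument of Refs. 2–3.

**Lemma 2.1.**

(a) If $A\subset Q$ and $A\subset g_j(A)$ for all $j$, then $A\subset Q_\infty$.

(b) If $g_j=P_{h_j}$ and a subsequence of $(h_j)$ tends to $h$, then $Q_\infty\subset P_h(Q_\infty)$.

**Proof.** If $A\subset Q_{j-1}$, then every box meeting $A$ meets $g_j(Q_{j-1})$. This gives (a) by induction.

For (b), let $y\in Q_\infty$. There are $x_j\in Q_{j-1}$ with $|P_{h_j}(x_j)-y|\le\delta_j$. Along a subsequence, $h_j\to h$ and $x_j\to x\in Q_\infty$. Hence, $P_h(x)=y$. $\square$

In particular, $\mathcal S\cap Q\subset Q_\infty$ whenever the maps $g_j$ fix the substationary points.

## 3. Obstruction to Convergence

We call $g:Q\to\mathbb R^n$ a *descent map* if $F(x+\tau(g(x)-x))\le F(x)$ for all $x\in Q$ and $\tau\in[0,1]$. For admissible $h$, the map $P_h$ is a continuous descent map.

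**Proposition 3.1.** Suppose that the interior of $Q$ contains a strict local Pareto maximum $z$. Then, there is an open set $V$ with $z\in V\subset Q$ such that $V\subset g(V)$ for every continuous descent map $g$. If all $g_j$ are such maps, then $V\subset Q_\infty$.

**Proof.** Put $\phi(x)=\min_i[f_i(x)-f_i(z)]$. Choose a closed ball $D\subset Q$ centered at $z$ such that $c=\max_{\partial D}\phi<0$. The set $V=\{x\in D:\phi(x)>c\}$ is open and contains $z$.

Let $y\in V$. For $x\in\partial D$, we have $\phi\le c$ on the segment from $x$ to $g(x)$, so this segment misses $y$. By homotopy invariance, the Brouwer degree of $g$ on $D$ with respect to $y$ is one. Thus, $y=g(x)$ for some $x\in D$. Since $\phi(x)\ge\phi(y)>c$, we have $x\in V$. The last assertion follows from Lemma 2.1(a). $\square$

**Example 3.1.** On $\mathbb R^2$, consider
$$f_{1,2}(u,v)=\tfrac12u^2+2\cos u-uv+v^2\pm\pi v.$$
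Both functions are analytic and coercive. Their gradients
$$\nabla f_{1,2}=(u-2\sin u-v,\ 2v-u\pm\pi)$$
have Lipschitz constant $4$. A point is substationary exactly when $v=u-2\sin u$ and $|\chi(u)|\le\pi$, where $\chi(u)=u-4\sin u$.

The function $\chi$ is odd, and $\chi\ge-3$ on $[0,\infty)$ because $\sin u\le\min(u,1)$. Moreover, $\chi\le\pi$ on $[0,\pi]$ and $\chi>\pi$ on $(\pi,2\pi]$. For $u>2\pi$, we have $\chi(u)=2\pi+\chi(u-2\pi)\ge2\pi-3>\pi$. Therefore,
$$\mathcal S=\{(u,u-2\sin u):|u|\le\pi\}$$
is a compact arc. On the other hand,
$$\min(f_1,f_2)-2=-\tfrac12u^2+O(u^4)-\pi|v|+v(v-u)<0$$
for small $(u,v)\neq0$. So the origin is a strict local Pareto maximum.

Let $Q$ be any compact neighborhood of $\mathcal S$, and use any constant stepsizes in $(0,1/4]$. By Proposition 3.1, $Q_\infty$ contains a disk. This contradicts Corollary 3.2 of Ref. 1, which is restated as Theorem 4.2 in Ref. 4.

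## 4. Convergence with Armijo Stepsizes

By Proposition 3.1, descent maps which work for all objectives cannot all be continuous. We construct such maps by shortening each step slightly, so that it ends on a grid. The grids are shifted diagonally, a device familiar from computational geometry (Ref. 13).

### 4.1. Stepsize Rules

**Reference Stepsize.** Let $t:Q\setminus\mathcal S\to(0,\infty)$ be bounded, bounded away from zero on compact subsets of $Q\setminus\mathcal S$, and such that
$$\langle\nabla f_i(P_h(x)),q(x)\rangle\ge\tfrac12|q(x)|^2,\qquad 0\le h\le t(x),\quad i=1,\dots,k. \tag{3}$$
By (1) and uniform continuity, the largest $t(x)\le1$ satisfying (3) has these properties. For $L$-Lipschitz gradients, one can take $t\equiv1/(2L)$.

Fix $\varepsilon\in(0,1)$, arbitrarily small, and put $T(x)=[(1-\varepsilon)t(x),t(x)]$. Integrating (3) shows that every $h\in T(x)$ satisfies the Armijo condition (2).

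**Grids.** We use one of two maps $\psi:\mathbb R^n\to\mathbb R^d$:
$$\text{(A)}\quad d=1,\ \ \psi=f_1;\qquad\qquad\text{(B)}\quad d=n,\ \ \psi(x)=x.$$
Put $s=d+1$ and $b=s+1$. For $\ell=0,\dots,d$ and integers $m\ge0$, define
$$\Gamma_\ell^m=\{y\in\mathbb R^d: b^my_i-\ell/s\in\mathbb Z\text{ for some }i\}.$$
Since $b\ell/s=\ell+\ell/s$, we have $\Gamma^m_\ell\subset\Gamma_\ell^{m+1}$.

**Algorithm 4.1.** For $x\in\mathcal S\cap Q$, set $R_\ell(x)=x$. For $x\in Q\setminus\mathcal S$, proceed as follows.

Step 1. Find the least $m\ge0$ such that $\psi(P_h(x))\in\Gamma_\ell^m$ for some $h\in T(x)$.

Step 2. Take the largest such $h$ and set $R_\ell(x)=P_h(x)$.

To see that this is well defined, let $\lambda(x)$ be the greatest length of the $d$ intervals $\{\psi_i(P_h(x)):h\in T(x)\}$, and put $\lambda=0$ on $\mathcal S$. Outside $\mathcal S$, we have
$$\lambda\ge\tfrac12\varepsilon t|q|^2\ \text{ in case (A)},\qquad \lambda\ge\varepsilon t|q|/\sqrt n\ \text{ in case (B)}, \tag{4}$$
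where the first bound uses (3). Step 1 succeeds at the latest when $b^{-m}\le\lambda(x)$. Since the grids are nested,
$$\lambda(x)\ge b^{-m}\quad\Longrightarrow\quad\psi(R_\ell(x))\in\Gamma^m_\ell. \tag{5}$$

The $s$ maps $R_\ell$ do not depend on the boxes or on the level. In case (B), they are obtained from $q(x)$ and $t(x)$ by rounding, with no further evaluation of $F$.

### 4.2. Convergence and Realization

**Theorem 4.1.** Let $F\in C^1$, and apply the subdivision algorithm to $Q$ with $g_j=R_{j\bmod s}$.

(a) In both cases (A) and (B), we have $\mathcal S\cap Q\subset Q_j$ for all $j$, and
$$d_H(Q_j,\mathcal S\cap Q)\to0.$$

(b) Let the gradients be $L$-Lipschitz and let $t\equiv1/(2L)$. In case (B), if $j>n$ and $4(n+1)\delta_{j-n}<1$, then
$$\max_{y\in Q_j}|q(y)|\le\Big[2+\frac{12\sqrt n\,(n+1)(n+2)}{\varepsilon}\Big]L\,\delta_{j-n}.$$

(c) Let the gradients be $L$-Lipschitz and let $t\equiv1/(2L)$. Then, (a) and (b) remain true with the following selection step. Choose one arbitrary test point in each box of $\hat{\mathcal B}_j$, and keep $B$ if $\operatorname{dist}(g_j(x),B)\le\delta_j$ for some test point $x$.

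**Proof.** For the exact selection step, $\mathcal S\cap Q\subset Q_j$ follows from Lemma 2.1(a). In (c), suppose that $B$ meets $\mathcal S$. Its test point $x$ satisfies $|q(x)|\le L\delta_j$, hence $|g_j(x)-x|\le\delta_j/2$. So $B$ is kept, and the inclusion holds again.

With either selection step, each point of $Q_j$ is within $2\delta_j$ of a point of $g_j(Q)$. Let $j>d$, $y\in Q_j$, and $\delta=\delta_{j-d}$. The levels $j-d,\dots,j$ use all $s$ maps. Thus, there are $x_0,\dots,x_d\in Q$ with
$$|R_\ell(x_\ell)-y|\le2\delta,\qquad \ell=0,\dots,d. \tag{6}$$

Let $M>0$ be a Lipschitz constant for the components of $\psi$ on a ball containing all the sets $R_\ell(Q)$. Suppose that $4sM\delta<1$, and let $m\ge 0$ be the largest integer with $b^{-m}>4sM\delta$.

Assume that $\lambda(x_\ell)\ge b^{-m}$ for all $\ell$. By (5), for each $\ell$, some coordinate of $\psi(R_\ell(x_\ell))$ lies in $b^{-m}(\mathbb Z+\ell/s)$. There are $d+1$ indices and only $d$ coordinates, so two indices $\ell\ne\ell'$ use the same coordinate. The two values of this coordinate differ by at least $b^{-m}/s>4M\delta$. This contradicts (6).

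Consequently, one of the points $x_\ell$, which we call $x$, satisfies
$$\lambda(x)<b^{-m}\le4bsM\delta,\qquad |x-y|\le2\delta+(\sup t)|q(x)|. \tag{7}$$

For $y\in Q_\infty$, such a point $x^{(j)}$ exists for all large $j$, and $\lambda(x^{(j)})\to0$. By (4), $\lambda$ has a positive lower bound on $\{x\in Q:|q(x)|\ge\eta\}$ for each $\eta>0$. Hence, $q(x^{(j)})\to0$, and (7) gives $x^{(j)}\to y$. Therefore, $q(y)=0$, which proves (a).

In (b), we can take $M=1$. Then, (4) and (7) give
$$|q(x)|\le8\sqrt n\,(n+1)(n+2)L\delta/\varepsilon,$$
$$|q(y)|\le|q(x)|+L|x-y|\le\tfrac32|q(x)|+2L\delta.$$
This is the asserted bound. Both selection steps have been covered, so (c) follows as well. $\square$

**Remark 4.1.** The order in (b) cannot be improved. For $f_i(x)=|x|^2/2$, any box of diameter $\delta$ containing the origin has a point with $|q|\ge\delta/2$.

## 5. Convergence with Constant Stepsizes

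We now return to the maps $P_h$. If a single stepsize is used, $Q$ is connected, and $P_h(Q)\subset Q$, then Lemma 2.1 gives $Q_\infty=\bigcap_jP_h^j(Q)$, which is connected. With varying stepsizes, we show that Proposition 3.1 describes the only generic obstruction, under the dimension and rank conditions stated below.

The proof compares two facts. If a point outside $\mathcal S$ survives, then its preimages for different stepsizes fill an open set, which the ascent flow $\dot x=q(x)$ cannot carry out of $Q$. In the absence of Pareto maxima, however, only a null set can be trapped in this way.

In this section, $k\le n$ and $F\in C^\infty$.

### 5.1. Generic Properties

**Rank Condition.** We use the rank assumption of Smale (Ref. 14; see also Ref. 15):
$$\operatorname{rank}DF(z)=k-1\quad\text{for all }z\in\mathcal S\cap Q. \tag{R}$$

Let $U$ be the open set on which the $k$ gradients are affinely independent. At $z\in\mathcal S$, there is a linear relation among the gradients whose coefficients sum to one. It follows that $z\in U$ if and only if $\operatorname{rank}DF(z)=k-1$. Thus, (R) means that $\mathcal S\cap Q\subset U$.

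For $x\in U$, the function $\alpha\mapsto|\sum\alpha_i\nabla f_i(x)|^2$ is strongly convex on the simplex, locally uniformly in $x$. Its minimizer $\alpha(x)$ is unique. Adding the optimality inequalities at two nearby points shows that $\alpha$, and hence $q$, is locally Lipschitz on $U$.

For $\emptyset\ne J\subset\{1,\dots,k\}$, let $q_J(x)$ be the point of least norm in the affine hull of $\{\nabla f_i(x):i\in J\}$. Each $q_J$ is smooth on $U$, and $q(x)=q_J(x)$ when $J$ is the support of $\alpha(x)$.

**Degenerate Points.** For $z\in\mathcal S\cap U$, let $I(z)$ be the support of $\alpha(z)$, and put
$$H_z=\sum_i\alpha_i(z)\nabla^2f_i(z),\qquad K_J(z)=\{v:\langle\nabla f_i(z),v\rangle=0\text{ for }i\in J\}.$$
For $J\supset I(z)$, the space $K_J(z)$ has dimension $n-|J|+1\ge1$. We call $z$ *degenerate* if the form $H_z$ is degenerate on $K_J(z)$ for some $J\supset I(z)$. Let $Z_I$ be the set of degenerate points with $I(z)=I$.

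Finally, let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^k$ of degree at most $6n$, equipped with the Lebesgue measure.

**Lemma 5.1.** Let $F_0\in C^\infty(\mathbb R^n,\mathbb R^k)$. For almost every $p\in\mathcal P$, the map $F=F_0+p$ has the following properties.

(a) $\mathcal S$ is a null set. If $n\ge2k-3$, then $\mathcal S\subset U$.

(b) $F$ takes each value at most $k$ times on $\mathcal S$.

(c) $Z_I$ lies in a finite union of manifolds of dimension at most $|I|-2$. It is empty if $|I|=1$.

(d) Put $m=2n$. There is a null set $\mathcal N\subset\mathbb R^m$ with the following property. Let $h\in(0,\infty)^m\setminus\mathcal N$, let $J_1,\dots,J_m$ be index sets, and let $x_0,\dots,x_m\in U$ be distinct points such that
$$x_j-h_jq_{J_j}(x_j)=x_{j-1},\qquad j=1,\dots,m. \tag{8}$$
Suppose that the matrices $M_j=\mathrm{Id}-h_jDq_{J_j}(x_j)$ are invertible. Keep $x_0$ fixed and solve (8) locally for $x_1,\dots,x_m$ as functions of $h$. Then, $\partial x_m/\partial h$ has rank $n$.

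**Proof.** The derivatives of $p\in\mathcal P$ of order at most two can be prescribed arbitrarily at up to $2n$ distinct points. Indeed, for each point, take a product of cubes of affine functions which vanish at the other points but not at this one, and multiply by a suitable quadratic polynomial.

We use parametric transversality (Ref. 16, Chapter 3) in the following form. If a smooth map of $(X,p)$ is transversal to a manifold of codimension $c$, then, for almost every $p$, the preimage of this manifold has codimension $c$ in the space of $X$. In particular, it is empty if $c$ exceeds the dimension of that space. A semialgebraic set is a finite union of manifolds. By the interpolation property, the theorem thus applies to all semialgebraic conditions on the derivatives of order at most two of $F$ at up to $2n$ distinct points.

(a) The condition $\operatorname{rank}DF\le k-1$ has codimension $n-k+1\ge1$. For $k\ge2$, the condition $\operatorname{rank}DF\le k-2$ has codimension $2(n-k+2)$, which exceeds $n$ if $n\ge2k-3$.

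(b) Consider $k+1\le2n$ distinct points. The condition that $DF$ be rank deficient at all of them and that the values of $F$ agree has codimension
$$(k+1)(n-k+1)+k^2=(k+1)n+1.$$

(c) If $I(z)=I$, then one gradient is a linear combination of $|I|-1$ others. This condition has codimension at least $n-|I|+1$. For fixed gradients, degeneracy on $K_J$ is a nontrivial polynomial equation for the Hessians. The total codimension is therefore at least $n-|I|+2$.

(d) Fix $J_1,\dots,J_m$. Differentiation of (8) gives
$$M_j\,dx_j=dx_{j-1}+q_{J_j}(x_j)\,dh_j,\qquad dx_0=0.$$
Suppose that $\xi\neq0$ is orthogonal to the range of $\partial x_m/\partial h$. Put $\xi_{m+1}=\xi$ and $\xi_j=M_j^{-T}\xi_{j+1}$. Then,
$$0=\langle\xi,dx_m\rangle=\sum_{j=1}^m\langle\xi_j,q_{J_j}(x_j)\rangle\,dh_j.$$
After scaling, we obtain a solution of
$$|\xi_1|^2=1,\qquad\langle\xi_j,x_j-x_{j-1}\rangle=0,\quad j=1,\dots,m, \tag{9}$$
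$$\xi_j-h_jDq_{J_j}(x_j)^T\xi_j=\xi_{j+1},\qquad j=1,\dots,m-1. \tag{10}$$

Regard (8)–(10) as a system for $(x_0,\dots,x_m,h,\xi_1,\dots,\xi_m,p)$. Its domain is the open set on which the $x_j$ are distinct points of $U$, all $h_j$ are positive, and all $\xi_j$ are nonzero. We claim that its derivative is onto at every solution.

First, variations of the $\xi_j$ produce arbitrary variations in (9). This holds because $x_j\ne x_{j-1}$ and $\xi_1$ is orthogonal to $x_1-x_0$.

Second, write $q_J(x)=\pi_J(a)$, where $a_i=\nabla f_i(x)$ for $i\in J$. The map $\pi_J$ commutes with simultaneous rotations and dilations of the $a_i$. Hence, $D\pi_J(a)$ is onto whenever $\pi_J(a)\ne0$. This is the case at $x_1,\dots,x_m$, by (8). Varying the gradients of $p$ at these points therefore produces arbitrary variations in (8), without changing (9).

Third, we have
$$Dq_J(x)^T\xi=\sum_{i\in J}\nabla^2f_i(x)\,v_i,\qquad v_i=(\partial\pi_J/\partial a_i)^T\xi.$$
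If $\xi\ne0$ and $D\pi_J$ is onto, then some $v_i$ is nonzero. A symmetric matrix can map $v_i$ to any vector. Varying only the Hessians of $p$ at the $x_j$ thus produces arbitrary variations in (10), without changing (8) or (9). The claim follows.

For almost every $p$, the solution set of (8)–(10) is therefore a manifold of dimension
$$[n(m+1)+m+nm]-[nm+(m+1)+n(m-1)]=2n-1<m.$$
Its projection to the space of $h$ is a null set. We take for $\mathcal N$ the union of these projections over the finitely many choices of $J_1,\dots,J_m$. $\square$

### 5.2. Ascent Flow

The next lemma serves only as a tool. It is a counterpart of the familiar fact that gradient methods avoid saddle points (cf. Ref. 17). Since $q$ is not differentiable where the support of $\alpha$ changes, we give a direct proof in place of the stable manifold theorem.

**Lemma 5.2.** Let $F$ have properties (b) and (c) of Lemma 5.1. Let $D\subset U$ be compact and contain no strict local Pareto maximum. Then, the set $X$ of initial points whose solution of $\dot x=q(x)$ stays in $D$ for all $t\ge0$ is a null set.

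**Proof.** *Step 1: Reduction to one limit point.* Along such a solution, (1) shows that each objective increases at a rate of at least $|q|^2$. Hence, $F(x(t))$ converges, $|q(x(t))|^2$ is integrable, and $q(x(t))\to0$ by uniform continuity. The limit set is connected, and it is finite by property (b). Thus, $x(t)$ converges to a point $z\in\mathcal S\cap D$.

Let $X_I$ be the Borel set of points in $X$ for which $I(z)=I$ and $\alpha_i(x(t))>0$ for all $i\in I$ and $t\ge0$. Every solution starting in $X$ lies in some $X_I$ at a large integer time. The flow maps have locally Lipschitz inverses. So it suffices to show that each $X_I$ is null.

Fix $i_0\in I$ and put $y_i=f_i-f_{i_0}$. The functions $y_i$, $i\ne i_0$, have linearly independent gradients on $U$. In particular,
$$y_I=(y_i)_{i\in I\setminus\{i_0\}}:U\to\mathbb R^{|I|-1}$$
is a submersion. By (1), it is constant along solutions starting in $X_I$. By property (c), the set $y_I(Z_I)$ is null. By the Fubini theorem, it is enough to show that $X_I\cap Y$ is null in $Y$ for each level manifold $Y$ of $y_I$ that misses $Z_I$. If $|I|=1$, then $Y=U$.

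Let $z$ be the limit of a solution starting in $X_I\cap Y$. Then, $z\in Y$ is nondegenerate and $T_zY=K_I(z)$. On $Y$, the functions $f_{i_0}$ and $\sum\alpha_i(z)f_i$ differ by a constant. Thus, $z$ is a nondegenerate critical point of $f_{i_0}|_Y$, with Hessian $H_z|_{K_I(z)}$. There are only countably many such points, so we may fix $z$ and consider only the solutions converging to it.

*Step 2: Local equations.* Choose coordinates $w$ on $Y$, ranging over a small ball with $z$ at the origin. We take as the first $r=k-|I|$ coordinates the functions $y_i-y_i(z)$, $i\notin I$. Let $G(w)$ be the matrix of the induced metric, let $\varphi=f_{i_0}-f_{i_0}(z)$, and let $H=\nabla^2\varphi(0)$.

Pair the identity $q=\nabla f_{i_0}+\sum\alpha_i\nabla y_i$ with the tangent vectors of $Y$. Together with (1), this gives
$$G(w)\dot w=\nabla\varphi(w)+\mu,\qquad \dot w_1,\dots,\dot w_r\ge0,\qquad\langle\mu,\dot w\rangle=0. \tag{11}$$
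Here, $\mu\in\mathbb R_+^r\times\{0\}$ consists of the $\alpha_i$ with $i\notin I$. In what follows, $c$ and $C$ denote positive constants. From (11),
$$\tfrac{d}{dt}\varphi(w)=\dot w^TG(w)\dot w,\qquad|\dot w|\le C|w|. \tag{12}$$

The matrix $H$ is not negative definite. Indeed, $z$ is not a strict local Pareto maximum, so there are points $x_\nu\to z$, $x_\nu\ne z$, with $F(x_\nu)\ge F(z)$. Let $v$ be a limit of the directions $(x_\nu-z)/|x_\nu-z|$. Then, $DF(z)v\ge0$, and the relation $\sum\alpha_i(z)\nabla f_i(z)=0$ forces $v\in K_I(z)$. The Taylor expansion of $\sum\alpha_i(z)f_i$ gives $v^TH_zv\ge0$.

Since $H$ is nondegenerate, there is a unit vector $e$ with $e^THe>0$.

*Step 3: Exponential convergence.* Consider a solution of (11) tending to $0$. By monotonicity, $w_i\le0$ for $i\le r$, and $\varphi(w)\le0$. We claim that $|\dot w|\ge c|w|$ for large $t$.

Otherwise, along a sequence of times tending to infinity, $\dot w/|w|\to0$ and $w/|w|\to u$, where $|u|=1$. By (11), $\mu/|w|\to\bar\mu=-Hu$, and $\bar\mu\in\mathbb R^r_+\times\{0\}$. The inequality $\varphi(w)\le0$ gives
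$$0\ge u^THu=-\sum_{i\le r}\bar\mu_iu_i.$$
As $u_i\le0$ for $i\le r$, all products $\bar\mu_iu_i$ vanish. Hence, $Hu$ annihilates the space
$$\{v:v_i=0\text{ for all }i\le r\text{ with }u_i=0\}.$$
This space contains $u$, and it corresponds to $K_J(z)$ for some $J\supset I$. This contradicts the nondegeneracy of $z$.

The claim, (12), and the bound $-\varphi\le C|w|^2$ show that $-\varphi(w(t))$ decays exponentially. By (12), so does $\int_t^\infty|\dot w|^2$. Applying the Cauchy–Schwarz inequality on unit intervals, we conclude that $|w(t)|\le\int_t^\infty|\dot w|$ decays exponentially.

For $\eta>0$, let $W_\eta$ be the Borel set of points of $X_I\cap Y$ whose solutions stay in the chart and satisfy $|w(t)|\le\eta/(1+t)$ for all $t\ge0$. Every solution under consideration lies in $W_\eta$ at a large integer time. The inverse flow maps are locally Lipschitz, so it remains to show that $W_\eta$ is null in $Y$ for small $\eta$.

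*Step 4: Comparison of two solutions.* Let $w$ and $\tilde w$ start in $W_\eta$, and put $\Delta=w-\tilde w$. By (11),
$$\langle\mu-\tilde\mu,\dot\Delta\rangle=-\langle\mu,\dot{\tilde w}\rangle-\langle\tilde\mu,\dot w\rangle\le0.$$
Subtract the two equations (11), multiply by $\dot\Delta$, and use (12). This gives
$$c|\dot\Delta|^2\le\dot\Delta^TH\Delta+C(|w|+|\tilde w|)\,|\Delta|\,|\dot\Delta|.$$
Consequently, with constants independent of $\eta$ and of the solutions,
$$\frac d{dt}\big(\Delta^TH\Delta\big)\ge c|\dot\Delta|^2-C\eta^2\frac{|\Delta|^2}{(1+t)^2}. \tag{13}$$

The Hardy inequality $\int_0^\infty|v|^2t^{-2}dt\le4\int_0^\infty|\dot v|^2dt$, applied to $v=\Delta-\Delta(0)$, yields
$$\int_0^\infty\frac{|\Delta|^2}{(1+t)^2}\,dt\le2|\Delta(0)|^2+8\int_0^\infty|\dot\Delta|^2dt.$$
The last integral is finite by (12). Integrate (13) and use $\Delta(t)\to0$. If $8C\eta^2\le c$, we obtain
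$$\Delta(0)^TH\Delta(0)\le2C\eta^2|\Delta(0)|^2.$$
If also $2C\eta^2<e^THe$, then $\Delta(0)$ cannot be a nonzero multiple of $e$. So $W_\eta$ meets each line parallel to $e$ at most once, and it is null by the Fubini theorem. $\square$

### 5.3. Convergence Criterion

**Proposition 5.1.** Let $F$ have the properties of Lemma 5.1. Suppose that (R) holds, that $\bar h$ is admissible, and that $Q$ contains no strict local Pareto maximum. If $A\subset Q$ satisfies
$$A\subset P_h(A)\quad\text{for all }h\in[0,\bar h],$$
then $A\subset\mathcal S$.

**Proof.** Suppose that $A\setminus\mathcal S\ne\emptyset$. Let $\beta$ be the supremum of $f_1$ on this set. For $\eta>0$, put
$$E=\{x\in A\setminus\mathcal S:f_1(x)>\beta-\eta\}.$$
The maps $P_h$ fix $\mathcal S$ and do not increase $f_1$ on $Q$. Therefore,
$$E\subset P_h(E)\quad\text{for all }h\in[0,\bar h]. \tag{14}$$

Write $x\in E$ as $P_{\bar h}(x')$ with $x'\in E$. By (2), we have $|q(x')|^2\le2\eta/\bar h$, and hence $|x-x'|^2\le2\eta\bar h$. Thus, $E$ lies in any given neighborhood of $\mathcal S\cap Q$ once $\eta$ is small. By (R), we can fix $\eta$ such that $\bar E\subset U\cap Q$.

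*The set $E$ is null.* Let $x_0\in E$ and $0<h\le\bar h$. By (14), there are $x_1,x_2,\dots\in E$ with
$$x_j=x_{j-1}+hq(x_j).$$
This is the implicit Euler scheme for $\dot x=q(x)$. The interpolating polygons are uniformly Lipschitz. As $h\to0$, a subsequence converges locally uniformly to a solution which starts at $x_0$ and stays in $\bar E$ for all $t\geq0$. Lemma 5.2, with $D=\bar E$, shows that $E$ is null.

*The set $E$ has interior points.* Fix $x_0\in E$ and a closed ball $B\subset U$ centered at $x_0$. Let $m=2n$ and let $\tau>0$ be small. For each $h\in[\tau,2\tau]^m$, (14) gives points $x_1,\dots,x_m\in E$ with
$$P_{h_j}(x_j)=x_{j-1},\qquad j=1,\dots,m.$$
The points $x_0,\dots,x_m$ are distinct, since $f_1$ increases strictly along the chain. They lie in $B$, since $|x_j-x_{j-1}|\le2\tau\max_Q|q|$. As $q$ is Lipschitz on $B$ and $\tau$ is small, they are unique and depend continuously on $h$. Moreover, all matrices $\mathrm{Id}-h_jDq_J(x_j)$ are invertible.

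For each tuple $(J_1,\dots,J_m)$, the set of $h$ with
$$q(x_j(h))=q_{J_j}(x_j(h)),\qquad j=1,\dots,m,$$
is closed. These finitely many sets cover the cube $[\tau,2\tau]^m$. Hence, one of them has nonempty interior, and we can choose an interior point $h\notin\mathcal N$.

Near this point, the continuous chain $(x_j(h))$ solves (8), so it coincides with the smooth local solution. By Lemma 5.1(d), the map $h\mapsto x_m(h)$ is a submersion there. Its values lie in $E$, so $E$ has interior points. This contradicts the fact that $E$ is null. $\square$

**Theorem 5.1.** Let $k\le n$ and $F_0\in C^\infty(\mathbb R^n,\mathbb R^k)$. For almost every $p\in\mathcal P$, the following holds for $F=F_0+p$.

Let $Q$ satisfy (R), which is no restriction if $n\ge2k-3$. Let $\bar h$ be admissible, and let $(h_j)$ be any dense sequence in $[0,\bar h]$. Apply the subdivision algorithm with $g_j=P_{h_j}$.

(a) If $Q$ contains no strict local Pareto maximum, then $d_H(Q_j,\mathcal S\cap Q)\to0$.

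(b) If the interior of $Q$ contains a strict local Pareto maximum, then $Q_\infty\setminus\mathcal S$ has positive measure.

In particular, if $Q$ is a neighborhood of $\mathcal S$, the coverings converge to $\mathcal S$ if and only if $F$ has no strict local Pareto maximum.

**Proof.** Let $p$ be as in Lemma 5.1. Every $h\in[0,\bar h]$ is the limit of a subsequence of $(h_j)$. By Lemma 2.1, $\mathcal S\cap Q\subset Q_\infty\subset P_h(Q_\infty)$ for all these $h$. So (a) follows from Proposition 5.1. Part (b) follows from Proposition 3.1 and Lemma 5.1(a). The last assertion holds because all strict local Pareto maxima belong to $\mathcal S$. $\square$

Independent stepsizes, uniformly distributed in $[0,\bar h]$, are almost surely dense. For finitely many stepsizes, as used in Ref. 1, we obtain the following result.

**Corollary 5.1.** Let $F$, $Q$, and $\bar h$ be as in Theorem 5.1(a). Let $A_s$ be the limit of the subdivision algorithm when each of the stepsizes $\ell\bar h/s$, $\ell=1,\dots,s$, is used infinitely often. Then,
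$$d_H(A_s,\mathcal S\cap Q)\to0\quad\text{as }s\to\infty.$$

**Proof.** Let $A$ be the set of accumulation points of sequences $y_s\in A_s$. Given $h\in[0,\bar h]$, choose $\ell_s$ with $\ell_s\bar h/s\to h$. By Lemma 2.1(b), $y_s=P_{\ell_s\bar h/s}(x_s)$ for some $x_s\in A_s$. Passing to subsequences gives $A\subset P_h(A)$. Hence, $A\subset\mathcal S$ by Proposition 5.1. Since $\mathcal S\cap Q\subset A_s\subset Q$ and $Q$ is compact, the assertion follows. $\square$

**Example 5.1.** Let $n\ge\max(k,2k-3)$. Suppose that, at each point of $Q$, the Hessians of all objectives are positive definite on a fixed subspace of dimension $k$. The objectives may be arbitrarily nonconvex in the other directions.

At $z\in\mathcal S\cap Q\cap U$, this subspace contains a vector $e\ne0$ in $\ker DF(z)$. Take a curve through $z$, with velocity $e$, on which all differences $f_i-f_1$ are constant. Along it, every objective changes by $\frac12\tau^2e^TH_ze+o(\tau^2)$, which is positive for small $\tau\neq0$. So $z$ is not a strict local Pareto maximum. The assumption on the Hessians persists under small perturbations. Thus, Theorem 5.1(a) applies for almost every small $p$, whatever the number of components of $\mathcal S$.

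The perturbation cannot be omitted. Add $|w|^2$, $w\in\mathbb R^2$, to both objectives of Example 3.1, and let $Q\subset\mathbb R^4$ be a compact neighborhood of $\mathcal S$. The assumption on the Hessians holds. But the plane $w=0$ is invariant under every $P_h$, so the set $V\times\{0\}$, with $V$ from Proposition 3.1, survives all selection steps.

## 6. Conclusions

Connectedness of the substationary set does not decide whether descent-based subdivision converges to it. Two discontinuous Armijo rules give convergence for all $C^1$ objectives. For generic smooth problems with $k\le n$ that satisfy the rank condition, constant stepsizes dense in $[0,\bar h]$ suffice unless the domain contains a strict local Pareto maximum. If such a point lies in the interior, no continuous descent scheme converges to the substationary set of these problems.

As in the convergence theory of Ref. 1, the limit is the set of substationary points, and a dominance test is still required to extract the global Pareto set. Theorem 5.1 concerns the exact selection step and gives no rate. We have not determined whether it holds without the rank condition, or with a fixed finite number of constant stepsizes.
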